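# Generalized Score Matching on Unions of Convex Sets: A Quadratic Cost in the Number of Pieces

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized score matching estimates a truncated Gaussian graphical model while using the domain only through the axis-parallel intervals that contain the observations. For a disjoint union of $N$ convex sets in $\mathbb R^m$, the known sample size is $\log m+\log N$ times constants that depend on the domain. We study guarantees that are uniform over domains. Assume that the degree is bounded, the eigenvalues of the precision matrix are bounded above and below, the Gaussian mass of the domain is bounded below, and edges have strength at least $\beta$. A column-wise form of generalized score matching then recovers the graph with probability $1-\delta$ from $O(\beta^{-2}\{\log m+N^2\log(1/\delta)\})$ observations, without an irrepresentability condition. This order is minimax among all estimators that see only the observations and their intervals, provided $\beta^{-2}N^2\log(1/\delta)\le\sqrt{m/\log m}$. If estimators may also inspect the domain up to distance $r\le1$ along each axis, and $\delta\le1/m$, the minimax order and its proviso hold with $\min(N,1/r)$ in place of $N$. The upper bound uses a sharp, dimension-free inequality for component-wise distances.

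## 1 Introduction

When Gaussian observations are confined to a subset of $\mathbb R^m$, the likelihood involves the Gaussian mass of that subset, which is rarely available in closed form. Score matching (Hyvärinen, 2005) works with derivatives of the log density and never needs this mass. It therefore needs very little information about the domain.

This economy can have a statistical price. On a domain with several pieces, the relative masses of the pieces carry information about the parameters, and derivatives do not see it. We quantify the price for graph recovery as a function of the number of pieces.

### 1.1 Score Matching and Truncated Gaussians

Score matching was extended to the non-negative orthant by Hyvärinen (2007) and developed for sparse graphical models by Lin et al. (2016) and Yu et al. (2019). Liu et al. (2022) treat bounded domains by weighting the loss with the distance to the boundary. Yu, Drton and Shojaie (2022) treat general domains by using a separate, truncated distance along each coordinate axis.

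Our starting point is Section 5.1 of the last paper. It considers a Gaussian truncated to a disjoint union of $N$ convex sets, and its sample size for support recovery is proportional to $\log m+\log N$. The guarantee assumes irrepresentability and involves the inverse of a weighted Gram matrix, both of which depend on the domain. The choice of truncation points for the distances is left open.

Later work has mostly followed other directions. Shetty et al. (2026) analyze matrix weights on one convex domain, Fan et al. (2026) study graph recovery on bounded product domains, and Smedira et al. (2026) give finite-sample bounds for polynomial exponential families. With a membership oracle, likelihood methods handle any domain of constant mass (Daskalakis et al., 2018). In that setting Bhattacharyya et al. (2021) estimate a sparse precision matrix in Frobenius norm, with a sample size nearly linear in its number of non-zero entries. They also obtain logarithmic sample sizes for sparse truncated regression under incoherence.

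On the negative side, score matching is known to be blind to the weights of isolated components (Wenliang and Kanagawa, 2020), and sparse cuts can make it asymptotically inefficient (Koehler et al., 2023). For unknown domains, Diakonikolas et al. (2024) prove statistical query lower bounds. To our knowledge, no earlier work gives matching upper and lower bounds in the number of pieces.

### 1.2 The Cost of the Number of Pieces

We fix bounds on the degree, the eigenvalues and the mass of the domain. We write $\beta$ for the minimum edge strength and $\delta$ for the error probability.

We first show that
$$
n\asymp\beta^{-2}\{\log m+N^2\log(1/\delta)\}\tag{1}
$$
observations suffice (Theorem 3). The estimator applies the loss of Yu et al. (2022) column by column, with sample medians as truncation points, and it does not need to know $N$. At fixed $\delta$, the terms $\log m$ and $N^2$ are added, not multiplied. The reason is geometric: $N$ convex sets cannot be very thin along many axes at once (Theorem 2).

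We then show that (1) cannot be improved when $\beta^{-2}N^2\log(1/\delta)\le\sqrt{m/\log m}$ (Theorem 5). This bound is information-theoretic. It covers every estimator that sees the domain through the axis-parallel intervals containing the observations. In particular, it covers every data-driven choice of weight function, truncation points and penalty in the method of Yu et al. (2022).

The cost comes from this restricted view of the domain. If an estimator can look a distance $r\le1$ along each axis, then $O(\beta^{-2}r^{-2}\log(m/\delta))$ observations suffice for any number of pieces (Theorem 4). For example, fix $\beta$ and $\delta$ and let $N\asymp m^{1/5}$. The minimax sample size is then of order $m^{2/5}$ with the intervals alone, and of order $\log m$ with $r=1$.

Finally, we give asymptotic variance bounds that need no relation between $m$ and $N$. With the best weights, the worst-case total variance of unpenalized column-wise score matching is of order $m(m+N^2)$ (Proposition 7). Matrix weights with vanishing boundary terms still incur a variance of order at least $N^2$ for a single entry (Proposition 8).

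### 1.3 Organization of the Paper

Section 2 defines the models and the class of estimators. Section 3 contains the geometric inequality, and Section 4 describes two estimators. The statistical results are stated in Section 5, and Section 6 discusses their limits. The longer proofs are in the Appendix.

### 1.4 Notation

We write $e_j$ for the $j$th standard basis vector, $x_{-j}$ for $x$ without its $j$th entry, and $\partial_j$ for the derivative in $x_j$. An average over $n$ observations is denoted by $\mathbb E_n$. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on the fixed quantities $\Lambda,\rho,d,\alpha$ introduced below, and so do the constants in $\asymp$.

## 2 Preliminaries

### 2.1 Truncated Gaussian Models on Unions of Convex Sets

Let $\gamma=\mathcal N(\mu,\mathbf K^{-1})$ have density $f$, with $\mathbf K=[\kappa_{jk}]$. Its score has components
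$$s_j(x)=\partial_j\log f(x)=-e_j^\top\mathbf K(x-\mu).$$
We observe independent copies of $X\sim P=\gamma(\cdot\mid\mathfrak D)$, where $\mathfrak D$ is a Borel set. The target is the graph with edges $\{j,k\}$ for which $j\ne k$ and $\kappa_{jk}\ne0$.

Fix $\Lambda\ge2$, $\rho\in(0,1/2]$ and an integer $d\ge1$. Throughout, $m\ge4$, $N\ge1$, $0<\beta\le1/32$ and $0<\delta\le1/16$.

**Definition 1.** The class $\mathcal M(m,N,\beta)$ consists of the triples $(\mu,\mathbf K,\mathfrak D)$ such that:

- **(M1)** all eigenvalues of $\mathbf K$ lie in $[1/\Lambda,\Lambda]$;
- **(M2)** the graph has maximum degree at most $d$, and $|\kappa_{jk}|\ge\beta$ on every edge;
- **(M3)** $\mathfrak D$ is a disjoint union of convex Borel sets $\mathfrak D_1,\dots,\mathfrak D_N$, some possibly empty;
- **(M4)** $\gamma(\mathfrak D)\ge\rho$.

The simulations of Yu et al. (2022) are designed so that the domain retains about half of the mass, as in (M4).

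### 2.2 Component-wise Distances and Local Estimators

For $x\in\mathfrak D$, the $j$th section is $\mathfrak C_j(x)=\{y\in\mathbb R:(y;x_{-j})\in\mathfrak D\}$. Let $\mathfrak I_j(x)$ be its connected component containing $x_j$. The *component-wise distance* $\varphi_j(x)\in[0,\infty]$ is the distance from $x_j$ to the nearer endpoint of $\mathfrak I_j(x)$.

**Definition 2.** Let $r\in[0,1]$. A possibly randomized estimator is *$r$-local* if it is a function of
$$
X^{(i)},\qquad \mathfrak I_j(X^{(i)}),\qquad \mathfrak C_j(X^{(i)})\cap[X^{(i)}_j-r,\,X^{(i)}_j+r],\qquad i\le n,\ j\le m.
$$
It may depend on $\delta$ and on the parameters of the class. We write $n_r^*$ for the least $n$ at which some $r$-local estimator recovers the graph with probability at least $1-\delta$ throughout $\mathcal M(m,N,\beta)$.

The loss of Yu et al. (2022) uses the domain only through the weights $h_j(\min\{\varphi_j,t_j\})$ and their derivatives in $x_j$, evaluated at the observations. Their estimator is therefore $0$-local. It remains so when the functions $h_j$, the truncation points $t_j$ and the penalties are chosen from the observations and their intervals.

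## 3 Component-wise Distances on Unions of Convex Sets

Let $f_0$ be the standard Gaussian density on $\mathbb R^k$. By a polytope we mean a compact convex polytope with non-empty interior. Its Gaussian perimeter is $\operatorname{Per}(A)=\int_{\partial A}f_0$.

**Lemma 1.** *If $A_1,\dots,A_N\subset\mathbb R^k$ are disjoint polytopes, then $\sum_l\operatorname{Per}(A_l)\le N+\sqrt k$.*

Applying the bound of Ball (1993) to each piece would give order $Nk^{1/4}$. We instead use the outward normal rays of Nazarov (2003) together with a divergence identity (compare Nadimpalli and Pascale, 2025, Lemma 8). The dimension then enters through an integral that is additive over disjoint pieces.

*Proof.* Let $F$ be a facet of a polytope $A$, with outer unit normal $\nu_F$. Put $a_F=\int_Ff_0$ and $h_F=\nu_F^\top z$ for $z\in F$. The offset $h_F$ may have either sign.

The sets $\{z+t\nu_F:z\in\operatorname{relint}F,\ t>0\}$ are disjoint for different facets, because $z$ is the point of $A$ nearest to $z+t\nu_F$. Since $e^{-th}\ge1-th$, the set belonging to $F$ has Gaussian mass
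$$
a_F\int_0^\infty e^{-th_F-t^2/2}\,dt\ \ge\ a_F\big(\sqrt{\pi/2}-h_F\big).
$$
The divergence theorem for $xf_0(x)$ gives $\sum_Fa_Fh_F=\int_A(k-\|x\|_2^2)f_0$. Hence
$$
\sqrt{\pi/2}\,\operatorname{Per}(A)\le1+\int_A(k-\|x\|_2^2)f_0(x)\,dx .
$$
Sum over the disjoint polytopes and use $\mathbb E(k-\chi_k^2)_+=\tfrac12\mathbb E|k-\chi^2_k|\le\sqrt{k/2}$. ∎

Define the lower quartile of the truncated distance by
$$q_j=\inf\{t:P(\min\{\varphi_j(X),1\}\le t)\ge1/4\}.$$

**Theorem 2.** *Under (M1), (M3) and (M4), every $S\subseteq\{1,\dots,m\}$ satisfies*
$$
\sum_{j\in S}q_j^{-2}\le C\,(|S|+N^2).
$$

Thus, for $t$ below a constant, at most $CN^2t^2$ coordinates have $q_j\le t$, whatever the dimension. The next example shows that the inequality is sharp up to its constant for every $N$ and every non-empty $S$.

**Example 1** (Parallel slabs). For an integer $L\ge1$ and a unit vector $u$, put
$$
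I_l=\Big[-2+\frac{4l-4}{L},\,-2+\frac{4l-0.4}{L}\Big],\qquad 
\mathfrak S(u,L)=\bigcup_{l=1}^L\{x:u^\top x\in I_l\}.
$$
The intervals cover $[-2,2]$ except for a set of length $0.4$. If $T$ is centered normal with variance in $[16/17,1]$, its density is at most $0.42$, so
$$
\Pr\Big(T\in\bigcup_l I_l\Big)\ge0.95-0.4\cdot0.42>0.78.\tag{2}
$$
Take $\gamma$ standard, $u=|S|^{-1/2}\sum_{j\in S}e_j$ and $\mathfrak D=\mathfrak S(u,N)$. Then $\varphi_j\le2\sqrt{|S|}/N$ for $j\in S$, and $\sum_{j\in S}q_j^{-2}\ge\max\{|S|,N^2/4\}$.

## 4 Estimation

Both estimators below use $2n$ observations. The first $n$ form a pilot sample with mean $\bar X$, and $\mathbb E_n$ averages over the other $n$. Put
$$
Z=(X-\bar X,1)\in\mathbb R^{m+1},\qquad\theta_j^*=\big(\mathbf Ke_j,\ e_j^\top\mathbf K(\bar X-\mu)\big).
$$
Then $\theta_j^{*\top}Z=-s_j(X)$, and $\theta^*_j$ has at most $d+2$ non-zero entries.

### 4.1 Ordered Column-wise Score Matching

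Fix an exponent $\alpha\ge1$. Let $\hat t_j$ be the $\lceil n/2\rceil$th smallest pilot value of $\min\{\varphi_j,1\}$, and put $w_j=\min\{\varphi_j/\hat t_j,1\}^\alpha$. Up to scaling, the $j$th term of the generalized score matching loss is
$$
\hat J_j(\theta)=\tfrac12\theta^\top\Gamma_j\theta-g_j^\top\theta,\qquad
\Gamma_j=\mathbb E_n[w_jZZ^\top],\quad g_j=\mathbb E_n[\partial_j(w_jZ)].\tag{3}
$$
Quantile truncation points are taken from the simulations of Yu et al. (2022). The new feature is the order in which the columns are fitted.

Relabel the coordinates so that $\hat t_1\le\dots\le\hat t_m$. For $j=m,m-1,\dots,2$:

1. Let $\mathcal A_j$ consist of $1,\dots,j$, the intercept index $m+1$, and those $k>j$ for which $\{j,k\}$ has already been selected.
2. Let $\hat\theta_j$ minimize $\hat J_j(\theta)+\lambda_j\|\theta\|_1$ over vectors supported in $\mathcal A_j$, where
$$\lambda_j=C_1\,\hat t_j^{-1}\sqrt{\log(2j/\delta)/n}.$$
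3. For each $k<j$, select $\{k,j\}$ if $|\hat\theta_{jk}|>\beta/2$.

Columns with short intervals are the noisiest. They are fitted last, when few candidate edges remain.

### 4.2 An Estimator That Looks Across Gaps

Let $r\in(0,1]$. For each observation draw an independent $U$, uniform on $[-1,1]$. For coordinate $j$ put
$$X'=X+rUe_j,\qquad \chi=\mathbb 1\{X'\in\mathfrak D\},\qquad V=U(Z+rUe_j/2).$$
With $b(t)=\log(1+e^{-t})$, define
$$
\hat J_{j,r}(\theta)=r^{-2}\,\mathbb E_n\big[\chi\, b(r\theta^\top V)\big].\tag{4}
$$
This is the conditional noise-contrastive loss of Ceylan and Gutmann (2018), with noise along one axis. Minimize $\hat J_{j,r}(\theta)+\lambda\|\theta\|_1$ over $\mathbb R^{m+1}$ with $\lambda=C_1r^{-1}\sqrt{\log(m/\delta)/n}$, and select edges as in step 3. The estimator is $r$-local and makes one membership query per observation and coordinate.

## 5 Theoretical Properties

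### 5.1 Upper Bounds

**Theorem 3.** *There are constants $C_1,C_2$, depending only on $\Lambda,\rho,d,\alpha$, with the following property. Under (M1)–(M4), the $0$-local estimator of Section 4.1 recovers the graph with probability at least $1-\delta$ whenever*
$$
n\ge C_2\,\beta^{-2}\{\log m+N^2\log(1/\delta)\}.
$$

**Theorem 4.** *There are constants $C_1,C_2$, depending only on $\Lambda,\rho,d$, with the following property. Under (M1), (M2) and (M4), for any $r\in(0,1]$, the estimator of Section 4.2 recovers the graph with probability at least $1-\delta$ whenever*
$$
n\ge C_2\,\beta^{-2}r^{-2}\log(m/\delta).
$$

### 5.2 A Lower Bound for All Local Estimators

Put $N_r=\min\{N,1/r\}$, with $N_0=N$.

**Theorem 5.** *There is a universal constant $c>0$ such that, for every $r\in[0,1]$,*
$$
n_r^*\ \ge\ c\,\frac{\log m}{\beta^2}+c\,\min\left\{\frac{N_r^2\log(1/\delta)}{\beta^2},\ \sqrt{\frac m{\log m}}\right\}.
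$$
*The bound already holds for centered models with at most one edge, eigenvalues in $[1/2,2]$ and $\gamma(\mathfrak D)\ge1/2$.*

The proof uses the slabs of Example 1. Adding an edge changes the masses of the slabs, but it barely changes the distribution within each slab. We reproduce the changed masses under the empty graph by trimming each slab with a half-space in the remaining coordinates. The trimmed pieces are still convex. When the half-spaces point in a random direction, neither the observations nor their intervals are likely to reveal them.

**Corollary 6.**

*(a) If $\beta^{-2}N^2\log(1/\delta)\le\sqrt{m/\log m}$, then*
$$n_0^*\asymp\beta^{-2}\{\log m+N^2\log(1/\delta)\}.$$

*(b) If $r\in[0,1]$, $\delta\le1/m$ and $\beta^{-2}N_r^2\log(1/\delta)\le\sqrt{m/\log m}$, then*
$$n_r^*\asymp\beta^{-2}N_r^2\log(1/\delta).$$

*Proof.* Theorems 3 and 5 give (a). In (b) we have $\log m\le\log(1/\delta)$, and every $0$-local estimator is $r$-local. Use Theorem 3 if $N\le1/r$ and Theorem 4 otherwise. Theorem 5 gives the lower bound. ∎

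These results do not contradict a guarantee whose constants depend on the domain. They show that the factor $\log m+\log N$ of Yu et al. (2022) cannot hold uniformly over $\mathcal M(m,N,\beta)$ under any data-driven tuning. For $\delta=m^{-\tau}$ with fixed $\tau\ge1$, and in the range of part (a), it must be replaced by $N^2\log m$.

### 5.3 Asymptotic Variances in Every Dimension

We now fix the model and let $n\to\infty$. The weights are deterministic and may depend on the whole domain and on the true parameter. No sparsity is assumed.

Let $\hat\theta_j=\Gamma_j^{-1}g_j$ be the unpenalized minimizer of (3). Its first $m$ entries estimate $\mathbf Ke_j$ and do not depend on the centering of $Z$, so any fixed centering may be used. The gradient of (3) at $\theta_j^*$ is $\mathbb E_n\xi_j$, where
$$
\xi_j=-\partial_j(fw_jZ)/f.\tag{5}
$$
Call a weight $w_j\ge0$ *admissible* if three conditions hold:

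- on almost every component of a $j$th section, $fw_jZ$ is absolutely continuous and tends to zero at both ends;
- $\mathbb E\Gamma_j$ is finite and invertible;
- $\mathbb E\|\xi_j\|_2^2<\infty$.

Then $\hat\theta_j$ is asymptotically normal with influence function $-(\mathbb E\Gamma_j)^{-1}\xi_j$. Let $\mathcal V$ be the sum over $j,k\le m$ of the asymptotic variances of $\sqrt n\,\hat\theta_{jk}$.

**Proposition 7.**

*(a) Under (M1), (M3) and (M4), the weights $w_j=\min\{\varphi_j/q_j,1\}^\alpha$ are admissible and give $\mathcal V\le Cm(m+N^2)$.*

*(b) For the standard Gaussian truncated to $\mathfrak S(m^{-1/2}\mathbf 1_m,N)$, all admissible weights give $\mathcal V\ge cm(m+N^2)$.*

Column-wise score matching therefore keeps the order $m^2$ of the untruncated problem, uniformly over these domains, exactly when $N=O(\sqrt m)$.

Next let $\mathbf W(x)$ be a positive semidefinite matrix weight. This includes the Euclidean distance weight of Liu et al. (2022). Consider the joint estimator that minimizes
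$$\mathbb E_n\big[\tfrac12\nabla\log p^\top\mathbf W\nabla\log p+\operatorname{div}(\mathbf W\nabla\log p)\big]$$
over the Gaussian family $\log p=\sum_a\vartheta_a\pi_a+\text{const}$. Here $\vartheta$ lists the free entries of $\mathbf K$ and $\mathbf K\mu$, and the $\pi_a$ are the corresponding sufficient statistics. Put
$$\zeta_a=\operatorname{div}(f\mathbf W\nabla\pi_a)/f,\qquad\Gamma_{ab}=\mathbb E[\nabla\pi_a^\top\mathbf W\nabla\pi_b].$$

**Proposition 8.** *Let $\gamma$ be standard and $\mathfrak D=\mathfrak S((e_1+e_2)/\sqrt2,N)$. Suppose that $\Gamma$ is finite and invertible and that $\mathbb E\|\zeta\|_2^2<\infty$. Suppose also that boundary terms vanish on each slab, in the sense that*
$$\mathbb E[\mathbb 1_{\mathfrak D_l}\,g\,\zeta_a]=-\mathbb E[\mathbb 1_{\mathfrak D_l}\nabla g^\top\mathbf W\nabla\pi_a]$$
*for all $l$, all $a$ and all polynomials $g$ of degree at most two. Then $\sqrt n\,\hat\kappa_{12}$ has asymptotic variance at least $N^2/64$.*

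*Proof.* Write $\kappa_{12}=v^\top\vartheta$. The influence function is $\psi=-v^\top\Gamma^{-1}\zeta$. The assumed identity gives $\mathbb E[\psi\mathbb 1_{\mathfrak D_l}]=0$ and $\mathbb E[\psi\pi_a]=v_a$.

Let $T=(X_1+X_2)/\sqrt2$. Adding $(e_1+e_2)(e_1+e_2)^\top$ to $\mathbf K$ adds $-T^2$ to the log density and $1$ to $\kappa_{12}$. Hence $\mathbb E[\psi T^2]=-1$. On each slab, $T^2$ is within $8/N$ of a constant. Subtracting these constants gives $1\le(8/N)(\mathbb E\psi^2)^{1/2}$. ∎

## 6 Conclusion

Under (M1)–(M4) and in the range of Corollary 6, estimators that see only component-wise intervals pay a quadratic price in the number of convex pieces. Generalized score matching with median truncation points, fitted in a suitable order, is minimax among them. Any improvement in order requires more information about the domain.

The results have three limits. First, we have not determined $n_0^*$ when $\beta^{-2}N^2\log(1/\delta)$ is much larger than $\sqrt{m/\log m}$. Theorem 3 and Propositions 7 and 8 remain valid there, but the hidden half-spaces in our construction become visible. Second, Theorem 3 concerns the ordered column-wise estimator, and we make no corresponding claim for the joint penalized estimator. Third, we have not optimized the dependence on $d$, $\Lambda$ or $\rho$.

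## Appendix A: Proofs

We use two standard inequalities.

- *Bernstein's inequality* (Vershynin, 2018, Section 2.8). Let $0<t\le n$. An average of $n$ i.i.d. variables with sub-exponential norm at most $B$ is within $CB\sqrt{t/n}$ of its mean with probability at least $1-2e^{-t}$.
- *The Dvoretzky–Kiefer–Wolfowitz inequality* (Massart, 1990). An empirical distribution function is uniformly within $1/4$ of the true one with probability at least $1-2e^{-n/8}$.

### Proof of Theorem 2

Indices with $q_j=1$ contribute at most $|S|$, so assume $q_j<1$ on $S$. Take any $t_j\in(q_j,1]$. Then $P(\varphi_j<t_j)\ge1/4$.

Let $B=\sqrt{8\Lambda/\rho}$. Under $\gamma$, the variable $s_j$ is centered with variance $\kappa_{jj}\le\Lambda$, so $\gamma(|s_j|>B)\le\rho/8$. For a convex set $A$ define
$$
E_j(A)=\{x\in A:\ |s_j(x)|\le B,\ \text{and } x+t_je_j\notin A\text{ or }x-t_je_j\notin A\}.
$$
If both points $x\pm t_je_j$ lie in the piece containing $x$, convexity gives $\varphi_j(x)\ge t_j$. Therefore
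$$
\sum_l\gamma(E_j(\mathfrak D_l))\ge\gamma(\mathfrak D)/4-\rho/8\ge\rho/8.\tag{6}
$$
We claim that every non-negative unit vector $a\in\mathbb R^S$ satisfies
$$
\sum_{j\in S}\frac{a_j}{t_j}\sum_l\gamma(E_j(\mathfrak D_l))\le e^{B+\Lambda/2}\sqrt\Lambda\,\big(N+\sqrt{|S|}\big).\tag{7}
$$
Given (7), the theorem follows by using (6), choosing $a_j\propto1/t_j$ and letting $t_j\downarrow q_j$.

*Reduction to polytopes in $\mathbb R^S$.* Condition on the coordinates outside $S$. The conditional Gaussian has precision matrix $\mathbf K_{SS}\preceq\Lambda\mathbf I$ and score components $s_j$, $j\in S$. The slices of the pieces are disjoint and convex. It thus suffices to prove (7) when the ambient space is $\mathbb R^S$.

Convex sets with empty interior are null. For any other convex set $A$, take polytopes $A^{(i)}\subset A$ increasing to its interior. Every interior point of $A$ in $E_j(A)$ lies in $E_j(A^{(i)})$ for all large $i$. By Fatou's lemma, we may assume that the pieces are polytopes.

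*Polytopes.* Let $\nu$ denote the outer unit normal of a polytope $A$. Every $x\in E_j(A)$ can be written as $z-t\operatorname{sign}(\nu_j)e_j$, where $0\le t\le t_j$ and $z$ lies on a facet with $\nu_j\ne0$. This parametrization has Jacobian $|\nu_j|$. Since $|s_j(x)|\le B$ and $t\le1$, we have $f(x)\le e^{B+\Lambda/2}f(z)$. Hence
$$
\gamma(E_j(A))\le t_j\,e^{B+\Lambda/2}\int_{\partial A}|\nu_j|f .
$$
Because $\sum_ja_j|\nu_j|\le1$, the left side of (7) is at most $e^{B+\Lambda/2}\sum_l\int_{\partial\mathfrak D_l}f$.

Now apply the map $x\mapsto\mathbf K^{1/2}(x-\mu)$. The $f$-weighted area of a facet equals the $f_0$-weighted area of its image divided by $\|\mathbf K^{-1/2}\nu\|_2$, and this norm is at least $\Lambda^{-1/2}$. Lemma 1 gives (7). ∎

### Two auxiliary lemmas

Write $Z^\circ=(X-\mathbb EX,1)$.

**Lemma 9.** *Assume (M1) and (M4), and let $v\in\mathbb R^{m+1}$ be a unit vector. Under $P$, the variables $s_j(X)$ and $v^\top Z^\circ$ have sub-Gaussian norm at most $C$. Moreover, for all $\varepsilon>0$ and $y\in\mathbb R^m$ with $\|y\|_2\le1$,*
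$$P\big(|v^\top\{Z^\circ+(y,0)\}|\le\varepsilon\big)\le C\varepsilon .$$

*Proof.* We have $P\le\gamma/\rho$. Thus $u^\top(X-\mu)$ has bounded sub-Gaussian norm for every unit vector $u$. In particular $\|\mathbb EX-\mu\|_2\le C$, and the first claim follows.

Write $v=(v',v_0)$, and keep $\mathbb EX$ for the mean under $P$. Under $\gamma$, the variable in the second claim is normal with standard deviation $\varsigma\ge\|v'\|_2/\sqrt\Lambda$ and mean $a=v'^\top(\mu-\mathbb EX+y)+v_0$. Hence
$$1\le\|v'\|_2+|v_0|\le C(\varsigma+|a|).$$
If $\varsigma\ge c$, its density is at most $C$. If $|a|\ge c$, its density on $[-c/2,c/2]$ is at most $C$ whatever the value of $\varsigma$; when $\varsigma=0$ that interval has no mass. Now use $P\le\gamma/\rho$. ∎

The next lemma is a standard restricted strong convexity argument, as in Negahban et al. (2012).

**Lemma 10.** *Let $J$ be convex and differentiable, let $\theta^*$ have at most $s$ non-zero entries, and let $\|\nabla J(\theta^*)\|_\infty\le\lambda/2$ with $\lambda>0$. Suppose that*
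$$
\mathcal R(\Delta):=J(\theta^*+\Delta)-J(\theta^*)-\nabla J(\theta^*)^\top\Delta\ \ge\ c_0\|\Delta\|_2^2-\frac{c_0}{32s}\|\Delta\|_1^2
$$
*whenever $\|\Delta\|_1\le R$, where $R>12s\lambda/c_0$. Then $J+\lambda\|\cdot\|_1$ has a minimizer, and every minimizer satisfies $\|\hat\theta-\theta^*\|_1\le12s\lambda/c_0$.*

*Proof.* Let $T$ be the support of $\theta^*$. Let $\mathcal G$ be the closed convex set of those $\Delta$ for which the penalized objective at $\theta^*+\Delta$ is at most its value at $\theta^*$. For $\Delta\in\mathcal G$,
$$0\le\mathcal R(\Delta)\le\tfrac32\lambda\|\Delta_T\|_1-\tfrac12\lambda\|\Delta_{T^c}\|_1,$$
so $\|\Delta\|_1\le4\sqrt s\|\Delta\|_2$. If also $\|\Delta\|_1\le R$, then $\frac{c_0}2\|\Delta\|_2^2\le\frac32\lambda\sqrt s\|\Delta\|_2$. This gives $\|\Delta\|_1\le12s\lambda/c_0<R$.

Since $\mathcal G$ is convex and contains $0$, this bound holds on all of $\mathcal G$. The set $\mathcal G$ is therefore compact, and the minimum is attained in it. ∎

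### Proof of Theorem 3

Let $\varepsilon\in(0,1)$ be a small constant, fixed below. The assumption on $n$ implies $n\ge C_2\log(m/\delta)$.

*Pilot sample.* For $C_2$ large, the two concentration inequalities show that, with probability at least $1-\delta/3$,
$$
\|\bar X-\mathbb EX\|_\infty\le\varepsilon,\qquad \hat t_j\ge q_j,\qquad P(\varphi_j\ge\hat t_j)\ge\tfrac14\quad\text{for all }j.
$$
Condition on such a pilot sample. This fixes the labeling and the weights. Theorem 2 with $S=\{1,\dots,j\}$ gives
$$
j\,\hat t_j^{-2}\le\sum_{k\le j}\hat t_k^{-2}\le C(j+N^2).\tag{8}
$$

*Gradient.* The gradient of $\hat J_j$ at $\theta_j^*$ is $\mathbb E_n\xi_j$, with $\xi_j$ as in (5). On each component of a $j$th section, $w_j$ is $(\alpha/\hat t_j)$-Lipschitz, takes values in $[0,1]$, and vanishes at finite endpoints. Thus $fw_jZ$ tends to zero at both ends, and Fubini's theorem gives $\mathbb E\xi_j=0$. For every unit vector $v$,
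$$
|v^\top\xi_j|\le\big(|s_j(X)|+\alpha/\hat t_j\big)|v^\top Z|+1.\tag{9}
$$
By Lemma 9, each entry of $\xi_j$ has sub-exponential norm at most $C/\hat t_j$.

Let $\mathcal A_j^*$ consist of $1,\dots,j$, the index $m+1$, and the true neighbors of $j$. This set has at most $j+d+1$ elements and does not depend on the second sample. Apply Bernstein's inequality to each entry in $\mathcal A_j^*$ with
$$t=\log\{12j^2(j+d+1)/\delta\}\le C\log(2j/\delta).$$
For $C_1$ large, it follows that
$$\|(\mathbb E_n\xi_j)_{\mathcal A_j^*}\|_\infty\le\lambda_j/2\quad\text{for all }j,$$
except with probability $\sum_j\delta/(6j^2)\le\delta/3$.

*Curvature.* Put $\Gamma_j^\circ=\mathbb E[w_jZ^\circ Z^{\circ\top}]$. The event $w_j=1$ has probability at least $1/4$. By Lemma 9, for each unit vector $v$ the event $|v^\top Z^\circ|\le c$ has probability at most $1/8$. Hence $\Gamma^\circ_j\succeq2c_0\mathbf I$, where $c_0>0$ does not depend on $\varepsilon$.

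The entries of $\mathbb E\Gamma_j-\Gamma_j^\circ$ are at most $C\varepsilon$ in absolute value. By Bernstein's inequality, with probability at least $1-\delta/3$, all entries of all matrices $\Gamma_j-\mathbb E\Gamma_j$ are at most $\varepsilon$ in absolute value. On this event,
$$\tfrac12\Delta^\top\Gamma_j\Delta\ge c_0\|\Delta\|_2^2-C\varepsilon\|\Delta\|_1^2\quad\text{for all }\Delta\text{ and }j.$$
Fix $\varepsilon$ so that $C\varepsilon\le c_0/\{32(d+2)\}$.

*Recovery.* By Lemma 10, every minimizer over vectors supported in $\mathcal A_j^*$ is within $C\lambda_j$ of $\theta_j^*$ in $\ell_1$ norm. By (8),
$$
n\lambda_j^2\le C\Big(1+\frac{N^2}j\Big)\log\frac{2j}\delta\le C\{\log m+N^2\log(1/\delta)\}.
$$
For $C_2$ large, the error is therefore smaller than $\beta/2$.

We conclude by downward induction on $j$. If all decisions at steps $k>j$ are correct, then $\mathcal A_j=\mathcal A_j^*$. Step $j$ then decides every pair $\{k,j\}$ with $k<j$ correctly. ∎

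### Proof of Theorem 4

As before, condition on a pilot sample with $\|\bar X-\mathbb EX\|_\infty\le\varepsilon$. This event has probability at least $1-\delta/3$. Fix $j$. Since $\log f$ is quadratic,
$$t^*:=r\,\theta_j^{*\top}V=\log f(X)-\log f(X').$$

*Gradient.* The gradient of (4) at $\theta_j^*$ is the average of
$$-r^{-1}\chi\,V\,\frac{f(X')}{f(X)+f(X')}.$$
The map $(x,u)\mapsto(x+rue_j,-u)$ preserves Lebesgue measure and changes the sign of $V$. It leaves
$$\mathbb 1_{\mathfrak D}(x)\mathbb 1_{\mathfrak D}(x')\,\frac{f(x)f(x')}{f(x)+f(x')}$$
unchanged. The gradient therefore has mean zero. The entries of each summand have sub-exponential norm at most $C/r$. For $C_1$ large, all gradients have maximum norm at most $\lambda/2$ with probability at least $1-\delta/3$.

*The event $\chi=1$ has probability at least $c$.* Partition the $j$th axis into cells of length $r$. In this step only, draw $X$ from $\gamma$. Draw $X''$ independently from the conditional law of $X$ given $X_{-j}$ and the cell of $X_j$. Jensen's inequality gives $\Pr(X,X''\in\mathfrak D)\ge\rho^2$.

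Let $B=\sqrt{2\Lambda}/\rho$, so that $\gamma(|s_j|>B)\le\rho^2/2$. When $|s_j(X)|\le B$, the conditional density of $X_j''$ on the cell is at most $e^{2B+\Lambda}/r$. That of $X'_j$ equals $1/(2r)$ there. Thus
$$\Pr(X,X'\in\mathfrak D)\ge\tfrac14\rho^2e^{-2B-\Lambda}.$$
Conditioning on $X\in\mathfrak D$ only increases this probability.

*Population curvature.* Put $\omega=\chi\,b''(t^*)\in[0,1/4]$ and $V^\circ=U(Z^\circ+rUe_j/2)$. Fix a unit vector $v$. By Lemma 9, applied conditionally on $U$, there are constants for which the three events
$$|s_j(X)|>C,\qquad|U|<c,\qquad|v^\top(Z^\circ+rUe_j/2)|<c$$
have total probability at most half of the preceding bound. Outside these events $|t^*|\le C$, and so $b''(t^*)\ge c$. Hence $\mathbb E[\omega V^\circ V^{\circ\top}]\succeq c\mathbf I$, with $c$ independent of $\varepsilon$.

*Empirical curvature.* Write $z=\Delta^\top V$. Since $|(\log b'')'|\le1$ and $r\le1$, Taylor's formula and convexity give
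$$
\mathcal R(\Delta)\ge\frac1{2e}\mathbb E_n\big[\omega z^2\mathbb 1\{|z|\le1\}\big]
\ge\frac1{2e}\Big(\mathbb E_n[\omega z^2]-\mathbb E_n(|z|-\tfrac12)_+^2\Big).
$$
Choose a constant $M$ with $\mathbb E(|V_k|-M)_+^2\le\varepsilon$ for all $k$. If $\|\Delta\|_1\le1/(2M)$, then $(|z|-\frac12)_+\le\sum_k|\Delta_k|(|V_k|-M)_+$. The Cauchy–Schwarz inequality gives
$$\mathbb E_n(|z|-\tfrac12)_+^2\le\|\Delta\|_1^2\max_k\mathbb E_n(|V_k|-M)_+^2.$$

By Bernstein's inequality, the following holds for all $j$ with probability at least $1-\delta/3$. The last maximum is at most $2\varepsilon$, and $\mathbb E_n[\omega VV^\top]$ is entrywise within $C\varepsilon$ of $\mathbb E[\omega V^\circ V^{\circ\top}]$. Then
$$\mathcal R(\Delta)\ge c\|\Delta\|_2^2-C\varepsilon\|\Delta\|_1^2\quad\text{for }\|\Delta\|_1\le1/(2M).$$
Take $\varepsilon$ small and then $C_2$ large. Lemma 10 gives $\|\hat\theta_j-\theta_j^*\|_1\le C\lambda<\beta/2$ for every $j$. ∎

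### Proof of Theorem 5

Suppose that an $r$-local estimator has error probability at most $\delta$ with $n$ observations. It suffices to prove the two terms of the bound separately.

*The first term.* This is the usual Fano argument (compare Wang et al., 2010). Take $\mathfrak D=\mathbb R^m$, $\mu=0$, and the $M=\binom m2\ge6$ matrices $\mathbf I+\beta(e_je_k^\top+e_ke_j^\top)$. Each of these laws has Kullback–Leibler divergence
$$\frac{\beta^2}{1-\beta^2}+\tfrac12\log(1-\beta^2)\le\beta^2$$
from the standard Gaussian. Fano's inequality gives $(1-\delta)\log M\le n\beta^2+\log2$. Hence $n\ge\log m/(2\beta^2)$.

For the second term we may assume that $m$ exceeds a universal constant, since $n\ge1$. We may also assume that $n\le c\sqrt{m/\log m}$ for a small universal $c$. All constants below are universal.

*Step 1: the models.* Put
$$L=\max\{1,\lfloor\min(N,1/(2r))\rfloor\}\ge N_r/4,$$
and let $I_1,\dots,I_L$ be as in Example 1. Write $x=(x_1,x_2,y)$ with $y\in\mathbb R^p$ and $p=m-2$, and let $T=(x_1+x_2)/\sqrt2$.

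Let $\gamma_p$ be the standard Gaussian law on $\mathbb R^p$. Put $R=2\sqrt{\log p}$ and $Q=[-R,R]^p$, so that $\gamma_p(Q)\ge1-1/p$. Let $\nu=\gamma_p(\cdot\mid Q)$. Define
$$
c_l=\frac{\int_{I_l}e^{-t^2/2-\beta t^2}dt}{\int_{I_l}e^{-t^2/2}dt}\in[e^{-1/8},1)\subset[7/8,1).
$$
For $\sigma\in\{-1,1\}^p$ let
$$H_{\sigma,l}=\{y:\sigma^\top y/\sqrt p\le\tau_l\},$$
where $\tau_l$ is chosen so that $\nu(H_{\sigma,l})=c_l$. By symmetry, $\tau_l$ does not depend on $\sigma$. Consider the centered models
$$
\begin{aligned}
P_\star:&\quad\mathbf K=\mathbf I+\beta(e_1+e_2)(e_1+e_2)^\top,&\mathfrak D_\star&=\textstyle\bigcup_l\{T\in I_l,\ y\in Q\},\\
P_\sigma:&\quad\mathbf K=\mathbf I,&\mathfrak D_\sigma&=\textstyle\bigcup_l\{T\in I_l,\ y\in Q\cap H_{\sigma,l}\}.
\end{aligned}
$$
The first has the single edge $\{1,2\}$, of strength $\beta$, and the others have no edge. Each domain is a disjoint union of $L\le N$ convex sets. By (2), each has mass at least $0.78\cdot\frac78(1-1/p)\ge\frac12$. All these models lie in the stated subclass.

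*Step 2: the first two coordinates.* Let $\Pi_\star$ and $\Pi_0$ be the laws of $(X_1,X_2)$ under $P_\star$ and $P_\sigma$. The second does not depend on $\sigma$. By the choice of $c_l$, the two laws give the same probability to each event $\{T\in I_l\}$. On that event, $d\Pi_\star/d\Pi_0=e^{-\beta T^2}/c_l$.

The function $\beta t^2$ varies by at most $16\beta/L$ on $I_l$. Hoeffding's lemma, applied on each interval, gives
$$\mathrm{KL}(\Pi_0\|\Pi_\star)\le(16\beta/L)^2/8=32\beta^2/L^2.$$
Any two probability measures satisfy $\int\min(dP,dP')\ge\frac12e^{-\mathrm{KL}(P\|P')}$ (Tsybakov, 2009, Lemma 2.6). Therefore
$$
\int\min(d\Pi_0^n,d\Pi_\star^n)\ge\tfrac12\exp(-32n\beta^2/L^2).\tag{10}
$$

*Step 3: the other coordinates.* That a random half-space is hard to detect from observations alone is known (De et al., 2023). We prove the version needed here by the second moment method.

Condition on the first two coordinates of all observations, and let $l_1,\dots,l_n$ be their slab labels. Under $P_\star$ the remaining coordinates have law $\nu^n$. Under $P_\sigma$ with $\sigma$ uniform, their density with respect to $\nu^n$ is
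$$F=\mathbb E_\sigma\prod_{i=1}^n c_{l_i}^{-1}\,\mathbb 1\{y^{(i)}\in H_{\sigma,l_i}\}.$$

Let $\sigma'$ be an independent copy of $\sigma$, and put $\varrho=\sigma^\top\sigma'/p$. Functions of two jointly normal variables with correlation $\varrho$ have correlation at most $|\varrho|$ (Gebelein, 1941). Also $\gamma_p(H_{\sigma,l})\le c_l+1/p$. Hence
$$
\frac{\nu(H_{\sigma,l}\cap H_{\sigma',l})}{c_l^2}\le\frac{(c_l+1/p)^2+|\varrho|/4}{c_l^2(1-1/p)}\le1+|\varrho|+\frac Cp .
$$
Since $\Pr(\sqrt p\,|\varrho|>t)\le2e^{-t^2/2}$ and $n\le\sqrt p$, it follows that
$$
\int(F-1)^2d\nu^n\le e^{Cn/p}\,\mathbb Ee^{n|\varrho|}-1\le Cn/\sqrt p.\tag{11}
$$

*Step 4: the intervals and windows.* Put
$$G_{\sigma,l}=\{y:\sigma^\top y/\sqrt p\le\tau_l-2R/\sqrt p\}.$$
Suppose that $T\in I_l$ and $y\in Q\cap G_{\sigma,l}$. We check that the information in Definition 2 at this point is the same for $\mathfrak D_\sigma$ and $\mathfrak D_\star$.

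- For $j\ge3$, changing $x_j$ within $[-R,R]$ changes $\sigma^\top y/\sqrt p$ by at most $2R/\sqrt p$. The $j$th section is therefore $[-R,R]$ in both domains.
- For $j=1,2$, consecutive slabs are separated along the axis by $0.4\sqrt2/L$, which exceeds $r$ when $L\ge2$. The interval and the window involve only slab $l$, and they agree in the two domains.

Define $\tilde F\le F$ by replacing $H_{\sigma,l_i}$ with $G_{\sigma,l_i}$ in the formula for $F$. Under $\gamma_p$ the variable $\sigma^\top y/\sqrt p$ is standard normal, so $\nu(H_{\sigma,l}\setminus G_{\sigma,l})\le R/\sqrt p$. A union bound gives $\int(F-\tilde F)\,d\nu^n\le2nR/\sqrt p$. Together with (11) and the assumed bound on $n$, this yields
$$
\int\min(\tilde F,1)\,d\nu^n\ge1-\big(Cn/\sqrt p\big)^{1/2}-2nR/\sqrt p\ge\tfrac12\tag{12}
$$
for every sequence of labels.

*Step 5: testing.* For a sample of points in $\mathfrak D_\star$, let $\psi$ be the probability that the estimator returns the empty graph when given the intervals and windows of $\mathfrak D_\star$. Its error probability under $P_\star$ is at least $\iint\psi\,d\nu^nd\Pi_\star^n$. By Step 4, its error probability under $P_\sigma$, averaged over $\sigma$, is at least $\iint(1-\psi)\tilde F\,d\nu^nd\Pi_0^n$.

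Adding these bounds and using (10) and (12),
$$
2\delta\ge\int\Big[\int\min(\tilde F,1)\,d\nu^n\Big]\min(d\Pi_0^n,d\Pi_\star^n)\ge\tfrac14\exp(-32n\beta^2/L^2).
$$
Since $\delta\le1/16$, we have $\log\{1/(8\delta)\}\ge\frac14\log(1/\delta)$. Therefore
$$
n\ge\frac{L^2\log(1/\delta)}{128\,\beta^2}\ge\frac{N_r^2\log(1/\delta)}{2048\,\beta^2}.\qquad∎
$$
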